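# Maximizing Approximately $k$-Submodular Functions over Matroids with Exchangeable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximately $k$-submodular function is a monotone $k$-submodular function multiplied by errors in $[1-\varepsilon,1+\varepsilon]$. On $n$ elements, worst-case errors slightly above $n^{-1/2}$ rule out every constant approximation, even for $k=1$ and a size constraint. We show that this barrier depends on the errors being aligned with the objective. Suppose that their joint distribution is invariant under renaming the elements, with otherwise arbitrary correlations. Then errors as large as $\exp(-O((\log\log n)^3))=n^{-o(1)}$ can be tolerated. For $k=1$ we come arbitrarily close to the optimal ratio $1-1/e$ under every matroid constraint. For fixed $k>1$ we come arbitrarily close to $1/2$ under every matroid constraint, and to $1/3$ when individual size constraints are added.

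## 1 Introduction

Choosing sensor locations together with sensor types, or seed users together with topics, leads to $k$-submodular objectives. Let $V$ be a set of $n$ elements. A *labelled set* is a set $S\subseteq V\times[k]$ in which no element occurs twice. A function $f$ on labelled sets, with $f(\emptyset)=0$, is *monotone $k$-submodular* if each marginal gain
$$f((e,i)\mid S)=f(S\cup\{(e,i)\})-f(S)$$
is nonnegative and does not increase as $S$ grows [10]. For $k=1$ this is monotone submodularity.

A *matroid constraint* requires the elements of $S$ to be independent in a matroid on $V$. A total size (TS) constraint $|S|\le B$ is the uniform case. *Individual size* (IS) constraints allow at most $B_i$ pairs with label $i$.

Zheng, Chan, Loukides and Li [1] call $F$ *$\varepsilon$-approximately $k$-submodular* ($\varepsilon$-AS) if $F=\xi f$ for such an $f$, where $\xi$ takes values in $[1-\varepsilon,1+\varepsilon]$. When $f$ is known, they show that the greedy ratios $1-1/e$ (for $k=1$), $1/2$ (TS) and $1/3$ (IS) survive up to a factor $\frac{1-\varepsilon}{1+\varepsilon}$. When only $F$ can be queried, their guarantees decay like $1/(\varepsilon B)$.

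Some decay is unavoidable. For $\varepsilon\ge n^{-1/2+\Omega(1)}$, polynomially many queries give no constant ratio [2]. That lower bound uses errors tailored to the optimal solution. In contrast, the greedy algorithm did well on $F$ in those experiments of [1] whose errors treat all elements alike. This suggests two questions.

> **Q1.** Does the hardness come from the size and correlation of the errors, or from their alignment with $f$?
>
> **Q2.** Without alignment, can the ratios for known $f$ be reached from $F$ alone, even under general constraints?

We call a random error function $\xi$ *exchangeable* if $S\mapsto\xi(\pi S)$ has the same distribution as $\xi$ for every permutation $\pi$ of $V$. The objective and constraints are fixed in advance, and $\xi$ is drawn once, so repeating a query does not help.

| Errors | Size $\varepsilon$ | Constraint | Ratio |
|---|---|---|---|
| Worst case [1, 2] | $o(1/B)$ | size ($k=1$), TS, IS | $1-1/e,\ 1/2,\ 1/3$ |
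| Worst case [2] | $n^{-1/2+\Omega(1)}$ | size ($k=1$) | at most $n^{-\Omega(1)}$ |
| Independent [5] | constant | matroid of large rank ($k=1$) | $1-1/e$ |
| **Exchangeable** | $n^{-o(1)}$ | any matroid ($k=1$) | $1-1/e$ |
| **Exchangeable** | $n^{-o(1)}$ | any matroid (fixed $k$) | $1/2$, or $1/3$ with IS |

*Table 1: Ratios, up to an arbitrarily small loss. The last two rows are Theorem 1.1.*

**Applications.** Exchangeable errors include i.i.d. errors and the MaxG and MeanG models of [1] with i.i.d. element errors. They also include any worst-case error function composed with a random permutation. Such errors need not be unbiased, and averaging over nearby sets need not reduce them.

**Our Contributions.** We answer both questions with the following theorem.

**Theorem 1.1.** *Fix $k\ge1$ and $\delta>0$. There are a constant $c$ and a randomized polynomial-time algorithm such that the following holds for all large $n$. Let $F=\xi f$ be $\varepsilon$-AS, with $\xi$ exchangeable and*
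$$\varepsilon\le\exp\big(-c(\ln\ln n)^3\big).$$
*Given a value oracle for $F$ and an independence oracle, the algorithm returns a feasible $S$ with $\mathbb E f(S)\ge(\alpha-\delta)\max_{O\text{ feasible}}f(O)$, where*

- *$\alpha=1-1/e$ for $k=1$ and any matroid;*
- *$\alpha=1/2$ for $k>1$ and any matroid;*
- *$\alpha=1/3$ for $k>1$ and any matroid together with IS constraints.*

The expectation is over the errors and the algorithm's coins. The same ratios follow for $F$, since $\varepsilon\to0$. The ratio $1-1/e$ is optimal even without errors [12].

There are two difficulties. At rank $r$, a typical marginal gain is a $1/r$ fraction of the optimum, which can be almost $n$ times smaller than the error. Also, continuous greedy examines each element many times, and once an element has been chosen for its noisy value, its error is no longer typical.

We handle both with *controls*. These are random elements that accompany the candidates and are never chosen for their own values. We move to a point where the errors of the controls nearly agree. If an element's own values influence the run through only a few bits, then its error must agree with theirs too. We therefore design a continuous greedy algorithm in which each element contributes only $O((\log\log n)^3)$ such bits.

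**Organization.** Sections 2 and 3 cover related work and preliminaries. Section 4 gives the algorithm and Section 5 its main analysis. Sections 6 and 7 finish the cases $k=1$ and $k>1$, and Section 8 concludes. Routine proofs are in the appendices.

## 2 Related Work

Horel and Singer [2] proved the worst-case bounds for $k=1$. Their matroid guarantee needs $\varepsilon=O(1/r)$. Aggarwal [6] also studies worst-case perturbations over matroids.

The closest positive results concern random persistent errors. Hassidim and Singer [3] obtain $1-1/e$ under a size constraint for independent errors, and also allow correlation between nearby sets. Huang et al. [4] treat matroids, and Bhawalkar et al. [5] reach $1-1/e$ for matroids of rank $\Omega(\log^2n)$. These algorithms average independent errors away. They permit larger errors than Theorem 1.1, which in turn needs no independence at any distance.

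With an exact oracle, the greedy ratios for $k>1$ are due to Ohsaka and Yoshida [7] and Sakaue [8]. Section 7 uses their exchange argument in the continuous form of Wang and Zhou [9].

We also borrow several standard tools:

- continuous greedy [11] with decreasing thresholds [13];
- random sequences combined with filtering, from parallel algorithms [14];
- partial enumeration [18];
- union bounds over short transcripts, from adaptive data analysis [16];
- random thresholds that make comparisons reproducible [17].

## 3 Preliminaries

We take $\delta$ small and prove the ratio $\alpha-O(\delta)$. Constants in $O(\delta)$ and $O(\delta^2)$ depend only on $k$, while other constants may also depend on $\delta$. For the analysis, scale $f$ so that its optimum is $1$. Put
$$m=\lceil\delta^{-4}\rceil,\qquad L=\lceil3\log_2n\rceil,\qquad h=\delta^3/\ln L,\qquad N=\lceil\exp(c_0\ln^3L)\rceil,$$
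where the constant $c_0$ comes from Lemma 4.1. We assume $\varepsilon\le N^{-20}$. Note that $N=n^{o(1)}$ and that $N$ exceeds every fixed power of $L$.

By exchangeability we may assume that $\xi(S)=\xi_0(\pi S)$, with $\xi_0$ fixed and $\pi$ a uniformly random permutation.

Set $p=2$ if there are IS constraints. Otherwise set $p=1$ and $B_i=n$. The feasible sets are then the common independent sets of $p$ matroids on $V\times[k]$.

**Lemma 3.1.** *There is a feasible $A$ with $|A|\le m$, not depending on $\xi$, with the following property. Either $f(A)\ge\alpha$, or $f(A)\ge1/n$ and $A$ extends to a feasible disjoint union $A\cup O$ such that:*

*(a) for $k=1$, $f(A\cup O)=1$ and $f(o\mid A)\le f(A)/m$ for all $o\in O$;*

*(b) for $k>1$, $f(A\cup O)\ge1-pf(A)$, and every pair that can be added to $A$ has gain at most $f(A)/m$.*

The algorithm tries every feasible $A$ of size at most $m$. It returns the solution of largest $F$-value among these sets and their computed extensions. It suffices to analyze the second case of the lemma.

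Contract $A$, and delete the elements and labels that can no longer be used. From now on $V$, the matroid and the $B_i$ refer to this residual instance. Write $f_A(S)=f(A\cup S)$, which lies in $[1/n,n+1]$.

A *point* is a vector $x\ge0$ indexed by pairs, with $|x_e|:=\sum_ix(e,i)\le1$. The random labelled set $R(x)$ independently gives each $e$ label $i$ with probability $x(e,i)$. Define
$$\bar f(x)=\mathbb E f_A(R(x)),\qquad G(x)=\mathbb E\ln f_A(R(x)),\qquad \Xi(x)=\mathbb E\ln\xi(A\cup R(x)),$$
with expectations over $R(x)$ only. We can estimate $G+\Xi$ by sampling $\ln F$.

All three functions are affine in each coordinate. The range of $G$ has length at most $L$, and that of $\Xi$ at most $3\varepsilon$. Both $f_A$ and $\ln f_A$ are monotone with diminishing returns. Hence the partial derivatives of $\bar f$ and $G$ are nonnegative and nonincreasing, and both functions are concave along nonnegative directions.

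**Lemma 3.2.** *(a) Suppose $(|x_e|)_e$ is a given convex combination of independent sets, and $\sum_ex(e,i)\le(1-\delta)B_i$ for all $i$. Without value queries, $x$ can be rounded to a feasible $S$ with $\mathbb Ef_A(S)\ge\bar f(x)-O(\delta)$.*

*(b) If $k>1$, every point $x$ satisfies $\operatorname{Var}f_A(R(x))\le\bar f(x)^2/m$ and $\bar f(x)\le e^{1/m}e^{G(x)}$.*

## 4 A Greedy Algorithm with Controls

We first describe an ideal algorithm. It uses exact derivatives of $G+\Xi$, and it makes a limited number of *checks*, each comparing a difference of values of $G$ with a random threshold. Lemma 4.3 implements it using only $F$.

### 4.1 Classes

Repeatedly remove a base of what remains of $V$. Let $V_j$ be the union of the removed bases with size in $[2^j,2^{j+1})$. There are at most $L$ nonempty sets $V_j$, and $V_j$ has rank below $2^{j+1}$. For $e\in V_j$, put
$$r_{j,i}=\min(2^j,B_i),\qquad \nu_{j,i}=\frac1{L^2r_{j,i}},\qquad x_0(e,i)=\frac{\delta r_{j,i}}{kL|V_j|}.$$
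A feasible set has at most $2r_{j,i}$ pairs in $V_j\times\{i\}$. The vector $x_0/\delta$ satisfies the budgets, and its element sums lie in the matroid polytope.

The *load* of $e\in V_j$ is $\max_i\partial_{e,i}G(x_0)/\nu_{j,i}$. Concavity gives $\langle x_0,\nabla G(x_0)\rangle\le L$. So the average load on $V_j$ is at most $k^2L^4/\delta\le L^5$.

A *class* consists of *candidates* $C$, *controls* $D$, and a *price* for each label. Initially each $V_j$ is a class with all prices $L$. Its controls are a uniformly random subset of size $\lfloor|V_j|/N^2\rfloor$, and its other elements are candidates.

To *split* a class along disjoint subsets $C^1,C^2,\dots$ of $C$, give them disjoint, uniformly random sets of $\lfloor|D||C^a|/|C|\rfloor$ controls. The new classes inherit the prices. Elements left in no class take no further part.

### 4.2 The Algorithms

Let $T=\lfloor(1-3\delta)/h\rfloor$ and $t_0=\lceil\log_2\log_2n\rceil$. The first $t_0$ rounds serve to make the prices roughly correct.

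**Algorithm 1: Rounds.** Set $x=x_0$. For $t=1,\dots,T$:

1. Set $(\rho_t,\Lambda_t)=(n^{2^{-t}},n^{2^{1-t}})$ if $t\le t_0$, and $(1+\delta,L^3)$ otherwise. Set $Y_t=\emptyset$.
2. Go through the *levels* $\tau=L,L/\rho_t,L/\rho_t^2,\dots$ down to $1/(nL^2)$, and through the labels $i$ at each level. Visit each class present at that moment for which
$$\max(q/\Lambda_t,\ \nu_{j,i})\le\tau\le q.$$
Here $V_j$ contains the class, and $q$ is the price its members had for $i$ when the round began.

Finally, round $x^*=x_0+h\sum_t\mathbf 1_{Y_t}$ by Lemma 3.2(a).

Within a visit, $\mathbf 1_X$ denotes the indicator of $X\times\{i\}$, and $\partial_e$ means $\partial_{e,i}$.

**Algorithm 2: Visit to $(C,D)$.** Repeat the following *iteration* while $C\ne\emptyset$.

1. Set $\theta=\tau+1/(N^2|C|)$ and $w=1/(N^4\theta|C|)$. Thus $w\le N^{-2}$.
2. Generate elements $e_1,e_2,\dots$ as follows. Let $C_\ell$ contain those $e\in C$ for which $(e,i)$ can be added to $Y_t\cup\{(e_1,i),\dots,(e_\ell,i)\}$, and choose $e_{\ell+1}$ uniformly from $C_\ell$. Put
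$$x^\ell=x+h\mathbf 1_{\{e_1,\dots,e_\ell\}},\qquad g_\ell=G(x^\ell+w\mathbf 1_{C_\ell})-G(x^\ell).$$
A check at $\ell$ passes if $g_\ell$ exceeds a fresh uniform threshold in $[N^{-4},(1+\delta)N^{-4}]$. Check first at $\ell=0$. After a pass at $\ell$, check next at $\lfloor(1+\delta)\ell\rfloor+1$, or earlier if no element remains. Stop at the first failed check, at index $\ell$.
3. Split $C$ into the *selected* elements $e_1,\dots,e_\ell$, the set $C'=C_\ell$, and the remaining *blocked* elements. Add the selected pairs to $Y_t$. Increase $x(\cdot,i)$ by $h$ on the selected elements **and on their controls**.
4. If $|C'|>(1-\delta)|C|$, run Algorithm 3 on $C'$ and its controls $D'$. Using the unspent controls, split $C'$ into its *discarded* candidates and its other unspent candidates. Set the price of the discarded class for label $i$ to $\tau$.
5. Continue with what remains of $C'$ and its controls. The other new classes leave the visit.

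When the filter is called, the failed check and concavity give
$$G(x+w\mathbf 1_{C'})-G(x)\le(1+\delta)N^{-4},\qquad \operatorname*{avg}_{e\in C'}\partial_eG(x+w\mathbf 1_{C'})\le(1+3\delta)\theta.\tag{1}$$

**Algorithm 3: Filter.** If $|C|\le N^7$, the filter is *small*. For each $e\in C'$, check $\partial_eG(x+w\mathbf 1_{C'})$ against a fresh uniform threshold in $[(1+4\delta)\theta,(1+5\delta)\theta]$. Discard $e$ if it falls below.

Otherwise the filter is *large*. Put
$$K=L^6\theta,\qquad K'=2K-\theta,\qquad J=\lfloor|C|/N^6\rfloor,\qquad\beta=N^{-8}.$$
Let $\operatorname{clip}$ denote truncation to $[-2K,2K]$. Let $\psi$ equal $0$ below $-2K$, equal $1$ above $-K'$, and be linear in between. The *score* of $e$ at a point $y$ is $s(e)=\partial_e(G+\Xi)(y)$. Elements are *drawn* uniformly without replacement, and drawn elements are *spent*.

Perform $N$ *trials*, each as follows.

1. Set $y=x+2w\mathbf 1_{C'\cup D'}$, and choose $J'$ uniformly from $\{0,\dots,J-1\}$.
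2. Make $J'$ steps. In each, draw a candidate $e$ and controls $u,v$, and make at most one of these moves:
   - with probability $1-2\beta$, add $\pm w$ to $y(u,i)$, where the sign has mean $\operatorname{clip}(s(u)-s(v))/(2K)$;
   - with probability $\beta\psi(s(e)-s(u))$, add $w$ to $y(e,i)$;
   - with probability $\beta\psi(s(e)-s(u))$, subtract $w$ from $y(u,i)$.
3. Draw one more control $u$, and record $\sigma(e)=\operatorname{clip}(s(e)-s(u))$ for all $e\in C'$.

The *grade* of a candidate is its average record plus an independent uniform number in $[0,\theta/L]$. Discard the $\lceil|C'|/L^7\rceil$ unspent candidates of lowest grade.

For either kind of filter, call $z=3w\mathbf 1_{C'\cup D'}$ its *envelope*. Every point $y$ of a trial satisfies $x+w\mathbf 1_{C'}\le y\le x+z$.

### 4.3 Basic Properties

The *address* of an iteration records the initial class, the time and manner in which its candidates left each earlier visit, and its index in the current visit. Distinct iterations have distinct addresses.

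**Lemma 4.1.** *Each element takes part in at most $\Pi=O(\ln^2L)$ visits and at most $L^9$ iterations. For a suitable $c_0$, there are at most $N$ possible addresses, and at most $N$ binary strings of length at most $L^9$ with at most $\Pi$ ones.*

Let $x_t$ be the point $x$ after round $t$, and let $y_t$ be $x_t$ plus all envelopes so far. The envelopes add at most $3L^9N^{-2}\le\delta$ to any element. Define the *overhead*
$$\Delta=G(x_T)-G(x^*)+\sum_{\text{filters}}\big(G(x+z)-G(x)\big),$$
where each summand uses the $x$ and $z$ of that filter. By diminishing returns,
$$G(y_t)\le G(x_t)+\Delta,\qquad G(x_t)\le G(x^*)+\Delta.\tag{2}$$

**Lemma 4.2.** *(a) Always $|D|\le2|C|/N^2$. At a large filter, $|D'|\ge|C'|/(2N^2)$.*

*(b) With probability at least $1-N^{-3}$, every large filter starts with at most a $2/L$ fraction of its controls having load above $L^6$.*

*(c) $\mathbb E\Delta=o(1)$.*

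**Lemma 4.3.** *A polynomial-time algorithm that queries only $F$ and the matroid can be coupled to agree with the ideal algorithm with probability $1-o(1)$.*

## 5 Analysis of the Algorithm

### 5.1 The Filter Keeps Good Elements

A filter *wrongly discards* $e$ if it discards $e$ although $\partial_eG(x+z)\ge\theta':=(1+5\delta)\theta$. Small filters never do so. Call an element *lost* if it is a control, is spent, or is wrongly discarded at some time.

**Theorem 5.1.** *Each element $e^*$ is lost with probability at most $5N^{-2}$.*

The proof uses modified runs in which the scores of $e^*$ have no effect. A *pattern* is a binary string as in Lemma 4.1. In the *forced run* for a pattern of length $a$, the candidate $e^*$ is never drawn, and the pattern dictates whether $e^*$ is discarded in each of its first $a$ large filters. The other candidates are ranked among themselves, and the total number discarded is unchanged.

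We stop after the trials of the next large filter containing $e^*$, which we call the *last filter*. The proofs of Lemmas 4.1 and 4.2(a,b) apply unchanged to forced runs.

At any moment, let $H$ consist of $e^*$ and the unspent controls of its class. The *history* consists of the coins used so far, the set $H$, and $\pi$ outside $H$.

**Lemma 5.2.** *In a forced run, the history determines everything so far except the records and grades of $e^*$. Given the history, $\pi$ restricts to a uniformly random bijection from $H$ to $\pi(H)$.*

*Proof.* Fix the coins, and compose $\pi$ with a permutation of $H$. The members of $H$ have always shared a class and have never been drawn. They therefore had equal coordinates at every point where scores were taken, so scores outside $H$ are unchanged. Scores in $H$ have affected no decision, and checks depend only on $G$. By induction on time, the run is unchanged. All these permutations are equally likely, which proves the lemma. ∎

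Write $s=a+b$, where $a(e)=\partial_eG(y)\ge0$ is the signal and $b(e)=\partial_e\Xi(y)$ is the error. For a trial whose final control is $u$, put
$$X=\operatorname{clip}(\theta'-a(u))-\operatorname*{avg}_{e\in C'\setminus\{e^*\}}\sigma(e),\qquad Z=\min(|b(e^*)-b(u)|,\,4K).$$

**Lemma 5.3.** *Suppose the last filter starts with $\partial_{e^*}G(x+z)\ge\theta'$, and with at most a $2/L$ fraction of controls of load above $L^6$. In each of its trials,*
$$\sigma(e^*)-\operatorname*{avg}_{e\in C'\setminus\{e^*\}}\sigma(e)\ge X-Z.$$
*Given the history at the start of the trial, $\mathbb EX\ge(2\delta-o(1))\theta$ and $\mathbb EZ=O(KN^{-4})$.*

*Proof.* The first claim holds because $a(e^*)\ge\theta'$, and $\operatorname{clip}$ is monotone and 1-Lipschitz with a range of length $4K$.

The whole filter spends an $O(N^{-3})$ fraction of the candidates and of the controls. A control of load at most $L^6$ has $a(u)\le K$. By (1), every draw therefore satisfies
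$$\mathbb Ea(e)\le(1+3\delta+o(1))\theta,\qquad \Pr[a(u)>K]\le3/L.\tag{3}$$

*The total movement of $\Xi$.* Imagine that the trial continues for all $J$ steps. Conditional on the history before a step, define
$$I_1=\frac{\mathbb E[\operatorname{clip}(s(u)-s(v))\,b(u)]}{2K},\qquad I_2=\mathbb E\big[\psi(s(e)-s(u))\,(b(e)-b(u))\big].$$
A step changes at most one coordinate, so the expected change in $\Xi$ is exactly $w((1-2\beta)I_1+\beta I_2)$. Let a bar denote the expected average over the $J$ steps. Since $\Xi$ varies by at most $3\varepsilon$,
$$(1-2\beta)\bar I_1+\beta\bar I_2\le\frac{3\varepsilon}{wJ}\le6N^{-10}\theta=o(\beta\theta).\tag{4}$$

*A lower bound on $I_1$.* Put $d=b(u)-b(v)$ and $\gamma=a(u)-a(v)$. For $u\in H$, the value $b(u)$ is a function of $\pi(u)$ determined by the history. By Lemma 5.2, $d$ is symmetric and independent of $\gamma$, and it has the same law as $b(e^*)-b(u)$. Exchanging $u$ with $v$, and then $d$ with $-d$, gives
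$$I_1=\frac{\mathbb E[\operatorname{clip}(\gamma+d)\,d]}{4K}=\frac{\mathbb E[(\operatorname{clip}(\gamma+d)-\operatorname{clip}(\gamma-d))\,d]}{8K}.$$
The last integrand is nonnegative. When $|\gamma|\le K$, it is at least $2\min(|d|,K)^2$. By (3) this event has probability at least $1/2$, so
$$I_1\ge\mathbb E[\min(|d|,K)^2]/(8K)\ge0.\tag{5}$$

*A lower bound on $I_2$.* Every real $\lambda$ satisfies $\operatorname{clip}(\lambda)\le\psi(\lambda)\lambda-(1-\psi(\lambda))K'$, as one checks on the three pieces of $\psi$. Taking $\lambda=s(e)-s(u)$ gives
$$\operatorname{clip}(\lambda)\le a(e)-\min(a(u),K')+\psi(\lambda)(b(e)-b(u)).\tag{6}$$
With (3), this implies $I_2\ge-3K$.

*Conclusion.* Substituting each lower bound into (4) gives
$$\bar I_1=O(\beta K),\qquad \bar I_2\le o(\theta).$$
The trial ends before a uniformly random one of the $J$ steps. So (5) and Cauchy–Schwarz give $\mathbb EZ\le4(8K\bar I_1)^{1/2}=O(KN^{-4})$.

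Similarly, (3) and (6) give
$$\mathbb E\operatorname*{avg}_{e\ne e^*}\sigma(e)\le(1+3\delta+o(1))\theta-\mathbb E\min(a(u),K').$$
Here including the spent candidates changes the average by only $O(KN^{-3})=o(\theta)$. On the other hand,
$$\operatorname{clip}(\theta'-a(u))\ge\theta'-\min(a(u),K')-3\theta\cdot\mathbf 1[a(u)>K].$$
Taking expectations and subtracting proves the bound on $\mathbb EX$. ∎

*Proof of Theorem 5.1.* Consider a forced run satisfying the hypotheses of Lemma 5.3. Each $X$ is determined by the history after its trial, and $|X|\le4K$. By Azuma's inequality, the average of $X$ over the $N$ trials is at least $(2\delta-o(1))\theta$, except with probability $N^{-3}$. By Markov's inequality, the average of $Z$ is at most $\theta/L$, except with probability $O(L^7N^{-4})\le N^{-3}$.

Outside these events, the grade of $e^*$ exceeds the mean grade of the other unspent candidates by at least $\delta\theta$. All grades lie in $[-2K,3K]$. Hence a fraction at least $\delta\theta/(5K)>2L^{-7}$ of those candidates rank below $e^*$, and the filter would keep $e^*$. With Lemma 4.2(b), the probability that the last filter would wrongly discard $e^*$ is at most $3N^{-3}$.

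Now couple the actual run with all forced runs by using the same coins. Candidates are drawn in a common random order, in which forced runs skip $e^*$. Suppose the actual run wrongly discards $e^*$. Then $e^*$ has not been drawn, and its outcomes in earlier large filters form a pattern, because it is discarded at most once per visit. The forced run for that pattern coincides with the actual run up to this point. A union bound over patterns shows that a wrong discard has probability at most $3N^{-2}$.

Finally, $e^*$ is a control with probability at most $N^{-2}$. It is spent as a candidate with probability at most $2L^9N^{-5}$. ∎

### 5.2 Progress in a Round

Let $O'$ consist of the pairs of $O$ whose elements are never lost. Order $O$ arbitrarily. By diminishing returns, $f_A(O)-f_A(O')$ is at most the sum of the successive gains of the lost pairs. Its expectation is therefore at most $5N^{-2}$.

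Let $\mathcal E$ be the event that $\Delta\le\delta$ and $f_A(O')\ge f_A(O)-\delta$. It has probability $1-o(1)$.

To pass from logarithms back to values, let $\varphi(g)=e^g$ for $g\le0$ and $\varphi(g)=1+g$ for $g>0$. Put
$$\omega_t=\min(1,e^{G(x_t)}),\qquad U_t=\mathbb E\varphi(G(x_t)),\qquad \Gamma_t=e^{G(y_t)}\sum_{o\in O'}\partial_oG(y_t).$$
The function $\varphi$ is convex and 1-Lipschitz, and $\min(1,e^g)\le\varphi(g)\le e^g$. By (2), Lemma 4.2(c) and Jensen's inequality, $U_T\le\mathbb E\bar f(x^*)+o(1)$.

By Lemma 3.2(a), **it remains to prove $U_T\ge\alpha-O(\delta)$.** That lemma also gives $\bar f(x^*)\le1+O(\delta)$. Hence $U_T\le1+O(\delta)$, and by (2),
$$e^{G(y_t)}\le(1+O(\delta))\,\omega_t\quad\text{on }\mathcal E.\tag{7}$$

Call round $t$ *fast* if $\omega_t>e^\delta\omega_{t-1}$ and $\omega_t\ge L^{-2}$. At most $1+2\delta^{-1}\ln L$ rounds are fast. Let $\mathcal E_t$ be the event that $\mathcal E$ holds and round $t$ is not fast. Then
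$$\sum_th\Pr[\text{not }\mathcal E_t]=O(\delta^2).\tag{8}$$

**Lemma 5.4.** *For $t>t_0$, we have $h\,\mathbb E[\Gamma_t\mathbf 1_{\mathcal E_t}]\le(p+O(\delta))(U_t-U_{t-1})+o(h)$.*

*Proof.* Let $W_t$ be the sum of the levels at which the pairs of $Y_t$ were selected.

*Gains.* In Algorithm 2, $g_\ell$ is nonincreasing in $\ell$. Call the choice of $e_{\ell+1}$ *good* if $g_\ell\ge N^{-4}$. This is decided before the choice is made. By concavity, a good choice increases $G$ in expectation by at least $hg_\ell/(w|C_\ell|)\ge h\tau$.

If the last passed check was at $\ell$, then the first $\ell+1$ choices are good, and at most $(1+\delta)(\ell+1)$ choices are made. Conditional on everything before round $t$, it follows that
$$h\,\mathbb EW_t\le(1+\delta)\,\mathbb E[G(x_t)-G(x_{t-1})]\le2L.\tag{9}$$

*Prices bound derivatives.* The price of a pair $(e,i)\in O'$ is the price of the class of $e$ for label $i$. Let $P_t$ be the sum of these prices after round $t$. A price is either the initial value $L$ or the level of a discard that was not wrong. The excess $\theta-\tau$ sums to at most $N^{-2}$ over the candidates of one filter. Therefore
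$$\sum_{o\in O'}\partial_oG(y_t)\le(1+5\delta)(P_t+1/N).\tag{10}$$

*Gains bound prices.* Let $o=(e,i)\in O'$, with $e\in V_j$, have price $q$ before the round and $q'$ after it. Suppose $q'>\rho_t\max(q/\Lambda_t,\nu_{j,i})$. Then $e$ was visited with label $i$ at some level $\tau_o\in[q'/\rho_t,q')$ and was not discarded there. So it was selected or blocked.

In one of the $p$ matroids, $o$ is thus spanned by the pairs of $Y_t$ of level at least $\tau_o$. For every $\tau$, the number of such $o$ with $\tau_o\ge\tau$ is at most $p$ times the number of pairs of $Y_t$ of level at least $\tau$. Integrating over $\tau$ gives $\sum\tau_o\le pW_t$. The values $\nu_{j,i}$ sum to at most $2k/L$ over $O$, so
$$P_t\le\rho_t\big(pW_t+P_{t-1}/\Lambda_t+2k/L\big).\tag{11}$$

Put $\rho_0=n$, so that $\Lambda_t=\rho_{t-1}$ for $t\le t_0$. In these rounds, (9) and (11) give
$$\mathbb EP_t/\rho_t\le\mathbb EP_{t-1}/\rho_{t-1}+5L/h.$$
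Since $P_0\le nL$ and $\rho_{t_0}\le2$, we get $\mathbb EP_{t_0}\le L^2$. Prices never increase, so $\mathbb EP_{t-1}/\Lambda_t\le1/L$ for $t>t_0$.

*Combining.* On $\mathcal E_t$, inequalities (7), (10) and (11) give
$$\Gamma_t\le(1+O(\delta))(\omega_{t-1}+L^{-2})\big(pW_t+P_{t-1}/L^3+O(1/L)\big).$$
By (9) and convexity of $\varphi$, we have $h\,\mathbb E[\omega_{t-1}W_t]\le(1+\delta)(U_t-U_{t-1})$. The other terms contribute $O(1/L)=o(h)$. ∎

## 6 Maximization with Exchangeable Errors: $k=1$

**Theorem 6.1.** *For $k=1$, $U_T\ge1-1/e-O(\delta)$.*

*Proof.* Fix the run and let $R=R(y_t)$. Lemma 3.1(a) gives $f_A(o\mid R)/f_A(R)\le1/m$ for $o\in O'$. By submodularity and Jensen's inequality,
$$(1+\delta)\sum_{o\in O'}\partial_oG(y_t)\ge\mathbb E_R\frac{\sum_{o\in O'}f_A(o\mid R)}{f_A(R)}\ge\mathbb E_R\frac{f_A(O')}{f_A(R)}-1\ge f_A(O')e^{-G(y_t)}-1.$$
With (7), this gives $\Gamma_t\ge1-\omega_t-O(\delta)$ on $\mathcal E$. Hence
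$$\mathbb E[\Gamma_t\mathbf 1_{\mathcal E_t}]\ge1-U_t-O(\delta)-\Pr[\text{not }\mathcal E_t].$$
By Lemma 5.4, there is $h'=(1-O(\delta))h$ such that, for $t>t_0$,
$$(1+h')(1-U_t)\le1-U_{t-1}+h\big(O(\delta)+\Pr[\text{not }\mathcal E_t]\big).$$
We have $(T-t_0)h'=1-O(\delta)$. Iterating and using (8) gives $1-U_T\le1/e+O(\delta)$. ∎

## 7 Maximization with Exchangeable Errors: $k>1$

**Theorem 7.1.** *For $k>1$, $U_T\ge1/(p+1)-O(\delta)$.*

Define $Q_t=(\bar f(y_t+\delta\mathbf 1_{O'})-\bar f(y_t))/\delta$. This is nonincreasing in $t$ and at most $1/\delta$. We need the following comparison.

**Lemma 7.2.** $Q_t\le(1+O(\delta))\Gamma_t+\delta$.

*Proof.* Sample $R(y_t+\delta\mathbf 1_{O'})$ as a disjoint union $R\cup R'$, where $R=R(y_t)$ and each $o\in O'$ lies in $R'$ with probability $\delta$. The difference $f_A(R\cup R')-f_A(R)$ is at most $1$. By Lemma 3.1(b), it is also at most
$$(1+\delta)f_A(R)\sum_{o\in R'}\ln\frac{f_A(R\cup\{o\})}{f_A(R)}.$$
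The sum has expectation $\delta\sum_{o\in O'}\partial_oG(y_t)$. By Lemma 3.2(b) and Chebyshev's inequality, $f_A(R)\le(1+O(\delta))e^{G(y_t)}$ except with probability $\delta^2$. Use the first bound on the exceptional event and the second elsewhere. ∎

*Proof of Theorem 7.1.* For $t_0<t\le T$, let
$$M_t=\bar f\big(y_t+(\delta+(T-t)h)\mathbf 1_{O'}\big).$$
The argument is a valid point, since each element has total mass at most $3\delta+Th\le1$. Monotonicity and concavity give
$$M_{t_0+1}\ge(1-O(\delta))f_A(O'),\qquad M_t-M_{t+1}\le hQ_t,\qquad M_T=\bar f(y_T)+\delta Q_T.$$
Since $Q_t$ is nonincreasing, $Q_T\le2\sum_{t>t_0}hQ_t$. Using Lemma 3.2(b) and (7), we obtain on $\mathcal E$
$$f_A(O)\le\omega_T+(1+2\delta)\sum_{t>t_0}hQ_t+O(\delta).$$

Take expectations. On $\mathcal E_t$ apply Lemmas 7.2 and 5.4, and elsewhere use $Q_t\le1/\delta$ with (8). This yields
$$f_A(O)\le U_T+p(U_T-U_{t_0})+O(\delta).$$
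Finally, $f_A(O)\ge1-pf(A)$ and $U_{t_0}\ge f(A)$. Hence $(p+1)U_T\ge1-O(\delta)$. ∎

Theorems 6.1 and 7.1, together with Lemma 4.3, prove Theorem 1.1 after rescaling $\delta$.

## 8 Conclusion and Discussion

Randomly renaming the elements in the error function raises the tolerable error from at most about $n^{-1/2}$ to $n^{-o(1)}$, for every matroid. In this range, the three ratios that [1] obtains for known $f$ are attainable from $F$ alone.

Some restriction on $k$ is necessary. Take a hard instance $(f,F)$ of [2] on the ground set $[k]$, with $k=n$, and evaluate a labelled set on the set of labels it uses. The resulting objective is monotone $k$-submodular, and its errors are invariant under all permutations of $V$. The lower bound of [2] therefore applies to it under a TS constraint.

Theorem 1.1 is asymptotic, and its constants are far from practical. We do not claim that the ratios for $k>1$ are optimal. The theorem also does not cover constant $\varepsilon$, and we leave open whether $1-1/e-\delta$ is attainable for all matroids with $\varepsilon$ depending only on $\delta$.

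## References

1. L. Zheng, H. Chan, G. Loukides, M. Li. Maximizing approximately $k$-submodular functions. SDM 2021. arXiv:2101.07157.
2. T. Horel, Y. Singer. Maximization of approximately submodular functions. NeurIPS 2016. arXiv:2411.10949.
3. A. Hassidim, Y. Singer. Submodular optimization under noise. COLT 2017. arXiv:1601.03095.
4. L. Huang, Y. Wang, C. Yang, H. Zhou. Efficient submodular optimization under noise: local search is robust. arXiv:2210.11992.
5. K. Bhawalkar, Y. Cai, Z. Feng, C. Liaw, T. Lin. A unified approach to submodular maximization under noise. arXiv:2510.21128.
6. V. Aggarwal. Adversarial resilience of Poisson-process submodular maximization over matroids, and full-bandit learning. arXiv:2608.12134.
7. N. Ohsaka, Y. Yoshida. Monotone $k$-submodular function maximization with size constraints. NeurIPS 2015.
8. S. Sakaue. On maximizing a monotone $k$-submodular function subject to a matroid constraint. Discrete Optimization, 2017.
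9. B. Wang, H. Zhou. Multilinear extension of $k$-submodular functions. arXiv:2107.07103.
10. J. Ward, S. Živný. Maximizing $k$-submodular functions and beyond. ACM Trans. Algorithms, 2016.
11. G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput., 2011.
12. G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res., 1978.
13. A. Badanidiyuru, J. Vondrák. Fast algorithms for maximizing submodular functions. SODA 2014.
14. E. Balkanski, A. Rubinstein, Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. STOC 2019.
15. C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS 2010.
16. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS 2015.
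17. R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.
18. M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. Oper. Res. Lett., 2004.

## Appendix A: Proofs in Section 3

*Proof of Lemma 3.1.* For $k=1$, order an optimal set greedily. If it has at most $m$ elements, let $A$ be all of it. Otherwise let $A$ be its first $m$ elements and $O$ the rest. Greedy gains are nonincreasing, which gives (a).

For $k>1$, build $A$ by $m$ steps of the feasible greedy algorithm on $f$. Insert the greedy pairs one at a time into an optimal solution. Each insertion requires removing at most $p$ other pairs, none of them an earlier greedy pair. Each removed pair was available to the greedy algorithm, so its removal costs at most the current greedy gain. The resulting set $A\cup O$ has value at least $1-pf(A)$.

If the greedy algorithm stops early, then $O=\emptyset$ and $f(A)\ge1/(p+1)$. Otherwise all remaining gains are at most $f(A)/m$. For every $k$, the first chosen pair has value at least $1/n$. ∎

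*Proof of Lemma 3.2.* (a) Swap rounding [15] turns a convex combination of independent sets into a random independent set, without using the objective. It preserves marginals, and its indicators are pairwise negatively correlated. For every submodular function, its expected value is at least that of independent sampling.

Apply it to $(|x_e|)_e$, and independently give $e$ label $i$ with probability $x(e,i)/|x_e|$. Conditioning on the labels shows that the expected value is at least $\bar f(x)$. This suffices when $p=1$.

When $p=2$, the number of pairs with label $i$ has mean at most $(1-\delta)B_i$ and variance at most $B_i$. The inequality $(\lambda-a)_+\le\lambda^2/(4a)$, with $a=\delta B_i$, bounds its expected excess over $B_i$ by $1/(4\delta)$. Deleting the excess pairs costs at most $k/(4\delta m)=O(\delta)$ in expectation, by Lemma 3.1(b).

(b) Put $X=f_A(R(x))$ and $\mu=\mathbb EX$, and let $X_e$ be the value after deleting $e$. Then $0\le X-X_e\le f(A)/m$ and $\sum_e(X-X_e)\le X$. The Efron–Stein inequality gives $\operatorname{Var}X\le f(A)\mu/m\le\mu^2/m$. Also,
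$$\ln\frac\mu X\le\frac{\mu-X}{X}=\frac{\mu-X}{\mu}+\frac{(\mu-X)^2}{\mu X}.$$
Since $X\ge f(A)$, taking expectations gives $\ln\mu-G(x)\le1/m$. ∎

## Appendix B: Proofs in Section 4

*Proof of Lemma 4.1.* For each label, an element is visited at most three times in each of the first $t_0$ rounds, and $O(\ln L)$ times in each later round. There are $O(\ln L)$ rounds, so $\Pi=O(\ln^2L)$.

By (1) and Markov's inequality, a small filter discards at least a $\delta/2$ fraction of $C'$. Hence every iteration shrinks $C$ by a factor $1-L^{-7}$ or better, and a visit has at most $L^8$ iterations. There are three ways to leave a visit in a class. The number of addresses is thus at most $L^9(\Pi+1)(3L^8)^\Pi$, and the number of strings is at most $(L^9+1)^{\Pi+1}$. Both are $\exp(O(\ln^3L))$, with constants independent of $c_0$. ∎

*Proof of Lemma 4.2.* (a) The ratio of controls to candidates starts at most $2N^{-2}$ and never increases. All ancestors of a class in a large filter have at least $N^7/2$ candidates. For them, rounding lowers the ratio by at most $2N^{-7}$ per split, and spending lowers it by at most $3N^{-5}$ per filter. It starts at least $N^{-2}-2N^{-7}$, and there are at most $L^9$ iterations.

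(b) Fix an address and follow the control sets leading to it, starting from $V_j$. Each set is a uniformly random subset of the previous one, given its size. This includes the set left after spending, since the number of draws depends only on the independent choices of $J'$. So the average of any fixed function over the current set is a martingale.

Apply this to the indicator of load above $L^6$, whose initial average is at most $1/L$. Stop before the size would fall below $N^5/4$, which by (a) never happens on the way to a large filter. There are at most $4L^9$ steps, each of variance at most $N^{-5}$. By Chebyshev's inequality, the average rises by $1/L$ with probability at most $4L^{11}N^{-5}\le N^{-4}$. A union bound over addresses proves (b).

(c) By the same martingale, the expected average load of a control set at a given address is at most $L^5$. We count it as zero if the set is empty or the address is not reached. Write $\lambda$ for this average load.

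An iteration selects at most $2r_{j,i}$ candidates. Their controls therefore add at most $4N^{-2}r_{j,i}\nu_{j,i}\lambda\le N^{-2}\lambda$ to $G(x_T)-G(x^*)$. For a filter, (1) and concavity give
$$G(x+z)-G(x)\le4N^{-4}+3w|D'|\nu_{j,i}\lambda\le(4+3\lambda)N^{-4}.$$
Summing over addresses gives $\mathbb E\Delta=O(L^5/N)$. ∎

*Proof of Lemma 4.3.* By Hoeffding's inequality, polynomially many samples estimate all required values of $G+\Xi$ within $n^{-10}$, with probability $1-o(1)$. A partial derivative is a difference of two such values. Run the ideal and implemented algorithms with the same coins.

In checks, replace $G$ by the estimate of $G+\Xi$. This changes the tested difference by at most $3\varepsilon+2n^{-10}\le5N^{-20}$. Each threshold is fresh and uniform on an interval of length at least $\delta N^{-9}$, and there are at most $2N^8$ checks. Some check changes with probability $O(N^{-3})$.

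In large filters, use estimated scores. The move probabilities are $O(1/\theta)$-Lipschitz in the scores, and $\theta\ge1/(nL^2)$. There are at most $N^2n$ steps, so all moves agree with probability $1-o(1)$. Because of the uniform perturbations, any given pair of grades changes order with probability $O(n^{-10}L/\theta)$. There are at most $Nn^2$ such pairs.

Finally, abort any run in which a visit exceeds $L^8$ iterations or $F(A)=0$. This keeps the running time polynomial for every choice of $A$. ∎
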